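# Cubes are the optimal cells for the affine-multiplier bound in concave quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine Lagrange multipliers give a semidefinite bound and a convex underestimator for a quadratic function on a polytope. Both improve when the polytope is divided into cells, and we ask which shape of cell is best. For strictly concave objectives we show that, among all polytopes of a given volume, the error of the underestimator is smallest exactly for the cubes of the metric defined by the objective. The proof rests on a new inequality in convex geometry: every convex body of volume $2^n$ with centroid at the origin has a volume-preserving linear image that contains its own negative polar. This extends Ball's volume ratio theorem from symmetric bodies to all bodies with no loss in the constant. As applications, we find in every dimension the exact asymptotic error of an optimal partition. We also find the exact exponential rate for the worst-case number of cells needed to bound a maximal squared norm within a factor $s\ge3$, and we obtain exponential lower bounds for branch and cut with arbitrary hyperplanes.

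**Keywords** Concave quadratic programming · Semidefinite relaxation · Convex underestimator · Volume ratio · Localization · Branch and cut method

## 1 Introduction

This paper concerns the concave quadratic program
$$\min\ q(x)=x^TQx+2c^Tx\quad\text{s.t.}\quad x\in X,\tag{QP}$$
where $Q$ is a negative definite $n\times n$ matrix and $X=\{x:Ax\le b\}$ is a polytope with nonempty interior. We write $q^\star$ for the optimal value and put $\Delta=\det(-Q)^{1/n}$.

Zamani [19] bounds $q^\star$ by using nonnegative affine functions as Lagrange multipliers. Let $\mathcal A_+(X)$ be the cone of affine functions that are nonnegative on $X$. Let $\mathcal N(X)$ be the cone of finite sums $-\sum_j\alpha_j\beta_j$ with $\alpha_j,\beta_j\in\mathcal A_+(X)$. By Farkas' lemma, this agrees with the cone of the same name in [19]. It yields the bound and the convex underestimator
$$\begin{aligned}
\ell(X)&=\sup\{\ell:\ q-\ell+p\ge0\text{ on }\mathbf R^n,\ p\in\mathcal N(X)\},\\
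F_X(x)&=\sup\{q(x)+p(x):\ q+p\text{ convex},\ p\in\mathcal N(X)\}.
\end{aligned}$$
We have $\ell(X)\le F_X\le q$ on $X$, and both $\ell(X)$ and $F_X$ can only increase when $X$ shrinks. The branch and cut method of [19] therefore splits $X$ by hyperplanes. Their directions are unrestricted, so the cells may have any shape.

This raises the question of which shape is best. If $F_X$ were the convex envelope, round cells would be best, and hexagons would beat squares in the plane. On the other hand, simplices are natural candidates, because on a simplex $F_X$ equals the convex envelope.

The bound $\ell(X)$ is dual to the relaxation that combines semidefinite programming with the reformulation-linearization technique (SDP-RLT) [1, 19]. Its exactness has been studied in low dimension [2] and on boxes [15], and gaps on boxes were recently quantified in [20]. In these works the domain is fixed. Mittal and Hanasusanto [13] use the same cone to compute circumscribed ellipsoids. Lower bounds for branching in arbitrary directions are known in integer programming [9]. We know of no earlier work that optimizes this relaxation over the shape of the domain.

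The closest results belong to convex geometry. Ball proved that cubes have the largest volume ratio among symmetric convex bodies [3], and that simplices do among all convex bodies [4]. Barthe [5] settled the equality cases, and Gaussian versions appear in [17, 7]. Ball's first theorem answers our question for centrally symmetric cells. For general cells, his second theorem gives an estimate that misses the right constant by a factor tending to $e^2/4$.

We prove that, at the centroid $z$ of any polytope $X$,
$$q(z)-F_X(z)\ \ge\ \frac n4\,\Delta\,\mathrm{vol}(X)^{2/n}.$$
Equality holds only for cubes in the metric $-Q$, and on such a cube the error is nowhere larger. The proof of the inequality does not use the Brascamp–Lieb inequality. It combines localization [12, 10], a variant of Bobkov's maximal Gaussian measure position [6], and a new sharp variance bound for Gaussian measures restricted to a convex subset of a wedge.

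Section 2 contains the inequality and its equality case. In Section 3 we relate it to known volume inequalities and to the approximation of the Löwner–John ellipsoid. Section 4 determines the best partitions and covers, and Section 5 treats branch and cut.

### 1.1 Notation

The Euclidean norm is $|\cdot|$, the unit ball is $B^n$, and $M\bullet M'=\mathrm{trace}(M^TM')$. A convex body $K$ is a compact convex set with nonempty interior. Its polar is $K^\circ=\{y:y^Tx\le1\ \forall x\in K\}$. A *$Q$-cube* is a set whose image under $(-Q)^{1/2}$ is a cube, in any position.

We write $\mathbf E$, $\mathrm{Var}$ and $\mathrm{Cov}$ for expectation, variance and covariance. The entropy of a probability measure $\mu$ with density $\rho$ is $h(\mu)=-\int\rho\log\rho$. If $\mu$ has no density, then $h(\mu)=-\infty$.

## 2 A volume inequality for affine multipliers

We begin by expressing the error of $F_X$ geometrically.

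**Definition 1** Let $K$ be a convex body and $z\in\mathrm{int}(K)$. A matrix $\Sigma\succeq0$ is *admissible* for $K$ at $z$ if
$$\alpha(z)\beta(z)+\nabla\alpha^T\Sigma\nabla\beta\ge0\qquad\text{for all }\alpha,\beta\in\mathcal A_+(K).$$
We denote by $\delta(K,z)$ the maximum of $(\det\Sigma)^{1/n}$ over the admissible matrices.

For a polytope, admissibility says that $(z,zz^T+\Sigma)$ is feasible for the SDP-RLT relaxation. Every $\alpha\in\mathcal A_+(K)$ is a nonnegative multiple of $1-y^T(x-z)$ for some $y\in(K-z)^\circ$. So $\Sigma$ is admissible if and only if
$$1+y^T\Sigma y'\ge0\quad\forall y,y'\in(K-z)^\circ,\qquad\text{that is,}\qquad-\Sigma(K-z)^\circ\subseteq K-z.\tag{1}$$
The admissible matrices form a compact convex set that contains all small nonnegative multiples of $I$. The number $\delta(K,z)$ is invariant under volume-preserving affine maps, and $\delta(rK,rz)=r^2\delta(K,z)$.

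**Lemma 1** *If $\Sigma$ is admissible for $X$ at $z$, then $q(z)-F_X(z)\ge-Q\bullet\Sigma$. In particular, $q(z)-F_X(z)\ge n\Delta\,\delta(X,z)$.*

*Proof* Let $p=-\sum_j\alpha_j\beta_j\in\mathcal N(X)$ make $q+p$ convex. Then
$$0\le\tfrac12\nabla^2(q+p)\bullet\Sigma=Q\bullet\Sigma-\sum_j\nabla\alpha_j^T\Sigma\nabla\beta_j\le Q\bullet\Sigma-p(z).$$
This is the first claim. The second follows from the arithmetic–geometric mean inequality. ∎

Our task is thus to construct an admissible matrix with large determinant. This takes four more lemmas. For $s>0$, let $v(s)$ be the variance of a standard Gaussian variable conditioned to lie in $[-\sqrt s,\sqrt s]$, and let $v(0)=0$.

**Lemma 2** *The function $v$ is an increasing, strictly concave bijection of $[0,\infty)$ onto $[0,1)$. It satisfies $v'(0)=1/3$ and*
$$2s\,v'(s)=(1-v(s))(s-v(s)).\tag{2}$$
*In particular, $sv'(s)\le v(s)<s/3$ for $s>0$.*

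*Proof* Integration by parts gives $v=1-1/M$, where $M(s)=\int_0^1e^{s(1-y^2)/2}dy$. It also gives $2sM'=1+(s-1)M$, which is (2). The function $M$ increases from $1$ to $\infty$, and $M'(0)=1/3$.

Let $Y=1-y^2$, where $y$ has density proportional to $e^{-sy^2/2}$ on $[0,1]$. Then $0\le Y\le1$, and $\mathbf EY\ge2/3$ because the density is nonincreasing. Hence $\mathbf EY^2\le\mathbf EY<2(\mathbf EY)^2$. This means $MM''<2M'^2$, that is, $v''<0$. ∎

In the next two lemmas, $\xi$ is a real random variable with density $e^{-x^2/2}f(x)$, where $f$ is log-concave and vanishes outside a bounded interval $[a_-,a_+]$. We put
$$V=\mathrm{Var}\,\xi,\qquad d_\pm=|a_\pm-\mathbf E\xi|,\qquad m=\frac{2d_+d_-}{d_++d_-},\qquad k=\frac{d_+-d_-}{d_++d_-}.$$
Thus $d_\pm=m/(1\mp k)$. The first lemma is a standard comparison of densities.

**Lemma 3** *(i) For some $\theta$, the density proportional to $e^{\theta x-x^2/2}$ on $[a_-,a_+]$ has mean $\mathbf E\xi$ and variance at least $V$.*

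*(ii) $3V\le d_+d_-$.*

*Proof* Let $\rho$ and $\rho_0>0$ be densities on $[a_-,a_+]$ with the same mean, and let $\rho/\rho_0$ be log-concave. The set $\{\rho\ge\rho_0\}$ is an interval. If its endpoints are $x_1$ and $x_2$, then $(x-x_1)(x-x_2)(\rho-\rho_0)\le0$ everywhere. Integration shows that the variance of $\rho$ is at most that of $\rho_0$. Exponential tilting can move a mean to any interior point, so (i) follows.

For (ii), we compare in the same way with a density proportional to $e^{\theta x}$. We may rescale the interval to $[-1,1]$ and, by symmetry and continuity, assume $\theta>0$. This density has mean
$$L(\theta)=\coth\theta-\frac1\theta=\sum_{j\ge1}\frac{2\theta}{\theta^2+\pi^2j^2}$$
and variance $L'=1-L^2-2L/\theta$. Since $L/\theta$ decreases, $L'\le L/\theta$. Hence $3L'\le1-L^2=d_+d_-$. ∎

The following lemma is the main step. It is an equality for a standard Gaussian conditioned to a symmetric interval.

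**Lemma 4** *$V\le v(m^2+3k^2V)$.*

*Proof* Put $S=m^2+3k^2V$ and $\Gamma=V-v(S)$. Since $v'\le1/3$, the quantity $\Gamma$ is nondecreasing in $V$ for fixed $m$ and $k$. By Lemma 3(i) and a translation, we may assume that $\xi$ is a standard Gaussian conditioned to $[a_-,a_+]$. Then $\Gamma$ is a smooth function of $(a_-,a_+)$. Let $\rho$ be the density of $\xi$ and put $r_\pm=d_\pm\rho(a_\pm)$. Integration by parts gives
$$r_++r_-=1-V.\tag{3}$$
Suppose that $\sup\Gamma>0$. We show that the supremum is attained, and then derive a contradiction from the first-order conditions.

*Step 1: a maximizer exists.* Take a maximizing sequence. By reflection we may assume $d_-\le d_+$, and we may assume that the endpoints converge in $[-\infty,\infty]$. Along the sequence, $V$ stays away from $0$. Since $V\le1$, the values of $S$ are bounded, and so are those of $d_-\le m\le\sqrt S$.

If $a_->0$, then $\xi-a_-$ is stochastically smaller than an exponential variable of rate $a_-$, so $V\le2/a_-^2$. This excludes $a_-\to+\infty$, and $a_+\to-\infty$ is excluded in the same way. The length of the interval cannot tend to $0$ either. Hence the limits satisfy $a_-<a_+$, the means converge to a finite number, and $a_-$ is finite.

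If $a_+=\infty$, we extend all quantities by continuity, so that $m=2d_-$, $k=1$ and $r_+=0$. In either case the limit is a maximizer, and the derivative of $\Gamma$ with respect to each finite endpoint vanishes there.

*Step 2: the first-order conditions.* At the maximizer, put
$$\zeta=\frac V{m^2},\qquad\eta=1-3\zeta(1-k^2),\qquad\lambda=\frac1{v'(S)}-3k^2,\qquad\kappa=1+\eta-\lambda\zeta.$$
Since $\eta=1-3V/(d_+d_-)$, Lemma 3(ii) gives $0\le\eta\le1$.

Let $a_+$ be finite, and let a dot denote the derivative with respect to $a_+$. Then
$$\dot d_-=r_+,\qquad\dot d_+=1-r_+,\qquad\dot V=r_+\Big(d_+-\frac V{d_+}\Big)=\frac{r_+m}{1-k}\big(1-\zeta(1-k)^2\big).$$
It follows that
$$2\dot m=(1-k)^2+4kr_+,\qquad2m\dot k=(1-k^2)(1-k-2r_+).$$
The condition $\dot\Gamma=0$ therefore reads
$$\lambda\dot V=2m\dot m+6kV\dot k=m\big[(1-k)(1-\eta k)+2k(1+\eta)r_+\big].$$
We multiply by $(1-k)/m$ and collect the terms in $r_+$. The condition at $a_-$ is obtained by reflection, which replaces $k$ with $-k$. With $G_0=\lambda-(1+\eta)(1-k^2)$, the two conditions become
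$$r_\pm\big[G_0+\kappa(1\mp k)^2\big]=N_\pm,\qquad N_\pm:=(1\mp k)^2(1\mp\eta k).\tag{4}$$
They remain true if $a_+=\infty$. The upper one is then $0=0$, and the lower one is $r_-[\lambda(1-4\zeta)+8]=8$, which results from differentiating $V-v(4d_-^2+3V)$.

*Step 3: the contradiction.* Put $g=v(S)/S<1/3$ and $C=2/(1-v(S))>2$. By (2), $C=(1-g)/v'(S)$.

From $V>v(S)\ge Sv'(S)$ we get $\lambda\zeta\ge1$. Hence $\lambda>0$ and $\kappa\le\eta\le1$. We also have $\zeta\ge g$, so
$$G_0+\kappa=\lambda(1-\zeta)+(1+\eta)k^2\le C-3k^2(1-g)+2k^2\le C.$$
Thus $G:=C-\kappa$ satisfies $G\ge\max\{G_0,1\}$.

Let $D_\pm=G+\kappa(1\mp k)^2$. By (4), $r_\pm D_\pm\ge N_\pm$. Both $D_\pm$ are positive: we have $N_\pm>0$, except for $N_+$ when $k=1$, and then $D_+=G$. Expanding with $C=G+\kappa$ gives
$$C(N_+D_-+N_-D_+)-2D_+D_-=2k^2G\,\big[G+2\eta C-\kappa(3-k^2)\big].$$
The right side is nonnegative, because $2\eta C\ge4\eta\ge\kappa(3-k^2)$. By (3),
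$$1-V\ge\frac{N_+}{D_+}+\frac{N_-}{D_-}\ge\frac2C=1-v(S),$$
which contradicts $\Gamma>0$. ∎

To pass to higher dimension we use the localization lemma of Lovász and Simonovits [12], in the form of [10, Corollary 2.4]. Let $g_1,g_2$ be continuous on a convex body $K\subset\mathbf R^n$, with $\int_Kg_1>0$ and $\int_Kg_2=0$. The lemma provides $x_0,x_1\in K$ and a nonnegative affine function $l$ on $[0,1]$ such that the integrals
$$\int_0^1g_i\big((1-\tau)x_0+\tau x_1\big)\,l(\tau)^{n-1}d\tau$$
are positive for $i=1$ and zero for $i=2$.

**Lemma 5** *Let $\mu$ have density proportional to $e^{\theta^Tx-|x|^2/2}$ on a convex body $K$. Let $u,w$ be affine functions with $|u|\le w$ on $K$, $\mathbf E_\mu u=0$ and $|\nabla u|\le1$. Then*
$$\mathbf E_\mu u^2\le v\big((\mathbf E_\mu w)^2+3\,\mathrm{Var}_\mu w\big).$$

*Proof* For a probability measure $\nu$ on $K$, put $S_\nu(w)=(\mathbf E_\nu w)^2+3\,\mathrm{Var}_\nu w$. Let $a=\mathbf E_\mu w$ and $S_0=S_\mu(w)$, and define
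$$g=u^2-v(S_0)-v'(S_0)\,(3w^2-4aw+2a^2-S_0).$$
We have $\mathbf E_\nu(3w^2-4aw+2a^2)=S_\nu(w)+2(\mathbf E_\nu w-a)^2$. Since $v$ is increasing and concave,
$$\mathbf E_\nu g\le\mathbf E_\nu u^2-v(S_\nu(w)),$$
with equality for $\nu=\mu$.

Suppose that the lemma fails. We apply localization to the products of $g$ and $u$ with the density of $\mu$. This gives a probability measure $\nu$ on a segment in $K$ with
$$\mathbf E_\nu u=0,\qquad\mathbf E_\nu u^2>v(S_\nu(w)).\tag{5}$$
In particular, $u$ is not constant on the segment. Under $\nu$, the arc length $\xi$ is a random variable of the kind considered in Lemmas 3 and 4, and $u=\gamma(\xi-\mathbf E\xi)$ with $0<|\gamma|\le1$.

The affine function $w_0=|\gamma|\big(m+k(\xi-\mathbf E\xi)\big)$ equals $|u|$ at both ends of the segment. So $w_0$ and $w_1=w-w_0$ are nonnegative on the segment. The slope of $w_i$ therefore lies between $-\mathbf Ew_i/d_+$ and $\mathbf Ew_i/d_-$. By Lemma 3(ii),
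$$3\,\mathrm{Cov}(w_0,w_1)\ge-\frac{3V}{d_+d_-}\,\mathbf Ew_0\,\mathbf Ew_1\ge-\mathbf Ew_0\,\mathbf Ew_1.$$
Consequently $S_\nu(w)\ge S_\nu(w_0)=\gamma^2(m^2+3k^2V)$. Lemma 4 and the concavity of $v$ now give
$$\mathbf E_\nu u^2=\gamma^2V\le\gamma^2\,v\big(S_\nu(w)/\gamma^2\big)\le v(S_\nu(w)),$$
contrary to (5). ∎

When the measure in Lemma 5 is isotropic, we obtain an admissible matrix.

**Proposition 1** *Let $\mu$ be as in Lemma 5, with mean $0$ and covariance $\sigma^2I$. Then $\sigma^2=v(s)$ for some $s>0$, and*
$$1+s\,y^Ty'\ \ge\ \frac{s-3v(s)}4\,|y+y'|^2\qquad\forall y,y'\in K^\circ.\tag{6}$$
*In particular, $sI$ is admissible for $K$ at $0$.*

*Proof* Lemma 5 with $u=x_1$ and a large constant $w$ shows that $\sigma^2<1$, so $s$ exists. Given $y,y'\in K^\circ$, let
$$u=\tfrac12(y-y')^Tx,\qquad w=1-\tfrac12(y+y')^Tx.$$
Then $w\pm u\ge0$ on $K$. If $y\ne y'$, we apply Lemma 5 to $u/|\nabla u|$ and $w/|\nabla u|$. Since $v$ is increasing, this gives
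$$s|\nabla u|^2\le1+3v(s)|\nabla w|^2.$$
The same inequality is trivial if $y=y'$. As $y^Ty'=|\nabla w|^2-|\nabla u|^2$, we obtain (6). Its right side is nonnegative by Lemma 2. ∎

We now apply Proposition 1 at every scale and integrate. For $s>0$ and $t\ge0$, put
$$Z(s,t)=\int_{-\sqrt s}^{\sqrt s}e^{-ty^2/2}dy.$$

**Theorem 1** *Let $\mu$ be a probability measure with a density on a convex body $K$. Let $z$ be its mean and let $\delta=\delta(K,z)$. Then, for every $t\ge0$,*
$$h(\mu)-\frac{nt}2(\det\mathrm{Cov}\,\mu)^{1/n}\le n\log Z(\delta,t).\tag{7}$$
*If equality holds for $t=0$, then $K$ is a parallelotope with center $z$.*

*Proof* Assume $z=0$. Let $\Phi(t)$ be the right side of (7). Let $H(t)$ be the supremum of the left side over all probability measures on $K$ with mean $0$. These measures form a weakly compact set, on which entropy is upper semicontinuous and covariance is continuous. So the supremum is finite and attained. The function $H$ is Lipschitz, since it is a supremum of affine functions with uniformly bounded slopes.

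Fix $t>0$ and a maximizer $\nu$. After a volume-preserving linear map, which changes neither $H$ nor $\delta$, we have $\mathrm{Cov}\,\nu=\tau I$. If $H$ is differentiable at $t$, then $H'(t)=-n\tau/2$.

We claim that $\nu$ is a tilted Gaussian measure restricted to $K$. Since $0\in\mathrm{int}(K)$, the integral $\int_Ke^{\theta^Tx-t|x|^2/2}dx$ attains its minimum $\Lambda$ at some $\theta$. The corresponding probability measure $\nu_*$ has mean $0$. The arithmetic–geometric mean inequality gives
$$H(t)\ge h(\nu_*)-\tfrac t2\mathbf E_{\nu_*}|x|^2=\log\Lambda.$$
On the other hand, writing $D$ for relative entropy,
$$H(t)=h(\nu)-\tfrac t2\mathbf E_\nu|x|^2=\log\Lambda-D(\nu\|\nu_*).$$
Hence $\nu=\nu_*$.

Proposition 1 applies to the image of $\nu$ on $\sqrt tK$. It shows that $t\tau=v(s)$, where $sI$ is admissible for $\sqrt tK$. Thus $s\le t\delta$, and for almost every $t$,
$$H'(t)\ge-\frac{n\,v(t\delta)}{2t}=\Phi'(t).$$
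So $H-\Phi$ is nondecreasing on $[0,\infty)$. Comparison with $\theta=0$ gives $H(t)=\log\Lambda\le\frac n2\log(2\pi/t)$, while $\Phi(t)-\frac n2\log(2\pi/t)\to0$ as $t\to\infty$. Therefore $H\le\Phi$, which is (7).

Now suppose $h(\mu)=\Phi(0)$, and scale $K$ so that $\delta=1$. Then $\mathrm{vol}(K)\ge e^{h(\mu)}=2^n$, and monotonicity forces $H=\Phi$. Put $K$ in the position found above for $t=1$. There $\tau=v(1)$, so (6) holds with $s=1$. Since $3v(1)<1$, the nonnegative function $1+y^Ty'$ on $K^\circ\times K^\circ$ vanishes only at the pairs $(y,-y)$ with $y$ in the compact set
$$U=\{y:\ |y|=1,\ \pm y\in K^\circ\}.$$

We follow John's perturbation argument. If $I$ were not in the closed cone generated by $\{yy^T:y\in U\}$, separation would give a symmetric matrix $M$ with $\mathrm{trace}(M)>0$ and $y^TMy<0$ on $U$. By (1) and compactness, $I+\epsilon M$ would be admissible for small $\epsilon>0$. Its determinant exceeds $1$, which contradicts $\delta=1$.

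Hence $I=\sum_j\gamma_jy_jy_j^T$ with $\gamma_j>0$ and $y_j\in U$. For any such decomposition, the body $\{x:|y_j^Tx|\le1\ \forall j\}$ has volume at most $2^n$ [3], with equality only if it is a cube [5]. This body contains $K$, so $K$ is that cube. ∎

The uniform measure gives the geometric statement announced in the abstract.

**Theorem 2** *If $K$ is a convex body with centroid $z$, then*
$$\delta(K,z)\ge\tfrac14\mathrm{vol}(K)^{2/n},$$
*with equality if and only if $K$ is a parallelotope. In particular, if $z=0$ and $\mathrm{vol}(K)=2^n$, then some volume-preserving linear image $K'$ of $K$ satisfies $-K'^\circ\subseteq K'$.*

*Proof* Take $\mu$ uniform and $t=0$ in Theorem 1. This gives the inequality and shows that equality forces a parallelotope.

For $K=[-1,1]^n$, the identity is admissible, and the pairs $1\pm x_i$ show that every admissible matrix has $\Sigma_{ii}\le1$. By Hadamard's inequality, $\delta(K,0)=1$.

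For the last claim, choose an admissible $\Sigma$ with determinant $1$ and put $K'=\Sigma^{-1/2}K$. Then (1) gives the inclusion. ∎

We can now identify the best cell.

**Theorem 3** *Let $z$ be the centroid of $X$. Then*
$$\ell(X)\le F_X(z)\le q(z)-\frac n4\,\Delta\,\mathrm{vol}(X)^{2/n}.\tag{8}$$
*The second inequality is an equality if and only if $X$ is a $Q$-cube. In that case $q-F_X\le\frac n4\Delta\,\mathrm{vol}(X)^{2/n}$ on all of $X$.*

*Proof* Lemma 1 and Theorem 2 give (8). If equality holds, then $X$ is a parallelotope, and we may change coordinates so that $X=[-1,1]^n$. Lemma 1 with $\Sigma=I$ then gives $\mathrm{trace}(-Q)\le n\Delta$. So $Q$ is a multiple of $I$, and $X$ is a $Q$-cube.

Conversely, we may take $Q=-I$ and $X=[-a,a]^n$. The function $p=-\sum_i(a-x_i)(a+x_i)$ belongs to $\mathcal N(X)$, and $q+p$ is affine. Moreover, $-p\le na^2=\frac n4\mathrm{vol}(X)^{2/n}$. ∎

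Theorem 1 also bounds the error at any other interior point $x$. Let $h_X(x)$ be the largest entropy of a measure on $X$ with mean $x$, so that $-h_X$ is the entropic barrier of Bubeck and Eldan [8]. The same argument gives
$$q(x)-F_X(x)\ge\frac n4\,\Delta\,e^{2h_X(x)/n}.$$

## 3 Comparison with existing inequalities

If the ellipsoid $z+\Sigma^{1/2}B^n$ lies in $K$, then $\Sigma$ is admissible at $z$, by (1) and the Cauchy–Schwarz inequality. If $K$ is symmetric about $z$, the choice $y'=-y$ in (1) gives the converse. So for symmetric bodies, Theorem 2 is exactly Ball's theorem [3].

For general bodies, the largest inscribed ellipsoid and Ball's theorem for simplices [4] give (8) at the center of that ellipsoid, with $4$ replaced by
$$\frac{n(n+1)^{1+1/n}}{(n!)^{2/n}}.$$
This number tends to $e^2$. It cannot be improved by using inscribed ellipsoids, because that theorem is sharp for simplices.

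For symmetric bodies in John position, Schechtman and Schmuckenschläger [17] showed that the cube also has the largest Gaussian measure. The next proposition extends this to all bodies.

**Proposition 2** *If $\delta(K,z)\le s$ for all $z\in\mathrm{int}(K)$, then*
$$\int_Ke^{-t|x|^2/2}dx\le Z(s,t)^n\qquad\text{for all }t\ge0.$$

*Proof* Let $\mu$ have density proportional to $e^{-t|x|^2/2}$ on $K$. The logarithm of the integral equals $h(\mu)-\frac t2\mathbf E_\mu|x|^2$, which is at most the left side of (7). ∎

It is suggested in [19] that $\mathcal N(X)$ may serve to approximate the Löwner–John ellipsoid, and such a method is developed in [13]. Say that an ellipsoid $\mathcal E=\{x:(x-x_0)^TM(x-x_0)\le1\}$ is *certified* if $1-(x-x_0)^TM(x-x_0)+p$ is nonnegative on $\mathbf R^n$ for some $p\in\mathcal N(X)$. It turns out that no polytope is enclosed more tightly than a cube.

**Proposition 3** *Every certified ellipsoid satisfies*
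$$\frac{\mathrm{vol}(\mathcal E)}{\mathrm{vol}(X)}\ \ge\ \frac{\mathrm{vol}(\sqrt nB^n)}{2^n}=\Big(\frac{\pi e}2+o(1)\Big)^{n/2}.$$
*Equality is attained by some certified ellipsoid if and only if $X$ is a parallelotope.*

*Proof* A constant term in the objective does not affect Theorem 3. We apply it to $q=-(x-x_0)^TM(x-x_0)\le0$, for which $\ell(X)\ge-1$. This gives $\frac n4(\det M)^{1/n}\mathrm{vol}(X)^{2/n}\le1$, which is the stated inequality, and equality forces a parallelotope. For $[-1,1]^n$, the ball $\sqrt nB^n$ is certified. ∎

Theorem 2 has a counterpart in the opposite direction. By (1), $\det\Sigma\cdot\mathrm{vol}((K-z)^\circ)\le\mathrm{vol}(K)$. The general Mahler inequality, proved in the recent preprint [14], states that $\mathrm{vol}(K)\,\mathrm{vol}((K-z)^\circ)\ge(n+1)^{n+1}/(n!)^2$. Granting it, we have at the centroid
$$\frac1{4^n}\ \le\ \frac{\delta(K,z)^n}{\mathrm{vol}(K)^2}\ \le\ \frac{(n!)^2}{(n+1)^{n+1}}.$$
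Simplices attain the upper value, since a centered regular simplex of circumradius $\sqrt n$ equals its negative polar. We do not use the upper estimate below.

## 4 Optimal partitions for concave quadratic optimization

Let $X$ be the union of polytopes $X_1,\dots,X_N$, which may overlap. We define the error of this cover as
$$\max_i\ \sup_{x\in X_i}\big(q(x)-F_{X_i}(x)\big).$$
Let $\varepsilon_N$ be the infimum of the errors of all covers with at most $N$ cells. The next theorem shows that the grid of $Q$-cubes is asymptotically optimal in every dimension.

**Theorem 4** *For every $N$,*
$$\varepsilon_N\ge\frac n4\,\Delta\Big(\frac{\mathrm{vol}(X)}N\Big)^{2/n}.$$
*A cover with $N$ cells attains this value if and only if it is a tiling by $Q$-cubes of equal volume. The ratio of the two sides tends to $1$ as $N\to\infty$.*

*Proof* Some cell has volume at least $\mathrm{vol}(X)/N$, and Theorem 3 applies to it. If the value is attained, then no cell has larger volume. So all cells have this volume, their interiors are disjoint, and each is a $Q$-cube. The converse is the last statement of Theorem 3.

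Finally, a grid of $Q$-cubes of volume $\omega$ meets $X$ in $(1+o(1))\mathrm{vol}(X)/\omega$ cells as $\omega\to0$. Intersecting a cube with $X$ does not increase the error, which is therefore at most $\frac n4\Delta\,\omega^{2/n}$. ∎

*Example 1* Let $q=-|x|^2$. The error of the convex envelope on a cell is at most the squared circumradius of the cell. In the plane, regular hexagons of area $\omega$ thus give an error of at most $2\omega/(3\sqrt3)$, whereas $F$ has error at least $\omega/2$ on every cell of that area. In high dimension, the Voronoi cells of Rogers' thin coverings by balls [16] give the envelope the constant $(1+o(1))\,n/(2\pi e)$ in place of $n/4$. So the optimality of cubes is a property of affine multipliers that the convex envelope does not share.

To solve (QP), one does not need a small error everywhere. It is enough that the bound of each cell reaches a given level $\lambda<q^\star$. Let $N(X,\lambda)$ be the least number of polytopes $Y$ with $\ell(Y)\ge\lambda$ that cover $X$. We may assume that they lie in $X$. Then (8) limits their volumes, and
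$$N(X,\lambda)\ \ge\ \mathrm{vol}(X)\left(\frac{n\Delta}{4(\max_Xq-\lambda)}\right)^{n/2}.\tag{9}$$

For norm maximization, that is, $q=-|x|^2$, we can determine the worst case. For $s>1$, let $N_n(s)$ be the supremum of $N(X,sq^\star)$ over all polytopes $X\subset\mathbf R^n$. This is the number of cells needed to bound $\max_X|x|^2$ within the factor $s$. Put
$$J(s)=\tfrac12\log(2\pi e)-\min_{t\ge0}\big\{\tfrac t2+\log Z(s,t)\big\}.$$
The choice $t=1$ shows that $J(s)>0$ for every $s$. For $s\le3$ the minimum is at $t=0$, so $J(s)=\frac12\log\frac{\pi e}{2s}$.

**Theorem 5** *For every $s\ge3$,*
$$\lim_{n\to\infty}\frac1n\log N_n(s)=J(s).$$
*For every $s>1$ and $\eta>0$, there are polytopes $X\subset\mathbf R^n$ with $O_\eta(n)$ facets such that $N(X,sq^\star)\ge e^{(J(s)-\eta)n}$ for all large $n$.*

*Proof* We start with the lower bound. Let $X\subseteq\sqrt nB^n$, so that $q^\star\ge-n$. If a full-dimensional cell $Y$ has $\ell(Y)\ge-sn$, then Lemma 1 gives $\delta(Y,z)\le s$ at every interior point $z$. Summing the estimate of Proposition 2 over the cells, we obtain
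$$N(X,sq^\star)\,Z(s,t)^n\ \ge\ \int_Xe^{-t|x|^2/2}dx\ \ge\ e^{-tn/2}\,\mathrm{vol}(X).$$
Since $\mathrm{vol}(\sqrt rB^r)^{1/r}\to\sqrt{2\pi e}$, there are a dimension $r$ and a polytope $X_0\subseteq\sqrt rB^r$ with
$$\tfrac1r\log\mathrm{vol}(X_0)\ge\tfrac12\log(2\pi e)-\eta/2.$$
Let $X$ be the product of $\lfloor n/r\rfloor$ copies of $X_0$ and fewer than $r$ intervals $[-1,1]$. This proves the second claim.

For the upper bound, let $s\ge3$ and scale $X$ so that $q^\star=-n$. Every rotated copy of $W=[-\sqrt s,\sqrt s]^n$ has bound at least $-sn$. It therefore suffices to cover $\sqrt nB^n$ by $e^{nJ(s)+o(n)}$ such copies. We use the classical random covering argument.

Let $t$ be the minimizer in the definition of $J(s)$. Since $s\ge3$, it is a stationary point. This means that the density $e^{-ty^2/2}/Z(s,t)$ on $[-\sqrt s,\sqrt s]$ has second moment $1$. By the central limit theorem, the product measure on $W$ gives the shell
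$$R=\{x:\sqrt n+1\le|x|\le\sqrt n+2\}$$
a probability of at least some $\gamma>0$ for large $n$. Hence $\mathrm{vol}(W\cap R)\ge\gamma\,Z(s,t)^ne^{tn/2}$.

Let $f$ be the fraction of the sphere of radius $\sqrt n+1$ that lies in $W$. As $W$ is star-shaped, $\mathrm{vol}(W\cap R)\le f\,\mathrm{vol}((\sqrt n+2)B^n)$. Therefore $f\ge e^{-nJ(s)-O(\sqrt n)}$.

This sphere has an $n^{-1/2}$-net with $e^{O(n\log n)}$ points. By the union bound, $O(f^{-1}n\log n)$ independent random rotations of $W$ cover the net with positive probability. Since $B^n\subseteq W$, the same rotations of $(1+n^{-1/2})W$ cover the whole sphere. After rescaling, the rotations of $W$ cover the sphere of radius $\sqrt n$, and hence the ball. ∎

For instance, $N_n(3)=(\pi e/6+o(1))^{n/2}$. We have not determined the exact rate for $1<s<3$. The upper bound also uses overlapping cells, so a tree of hyperplanes may need more.

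## 5 Lower bounds for branch and cut methods

Besides branching, Algorithm 1 of [19] removes parts of a cell by the cuts of Tuy [18] and Konno [11]. The next lemma shows that the removed parts are also certified by affine multipliers. Put $\phi(y,x)=y^TQx+c^Ty+c^Tx$.

**Lemma 6** *Let a polytope $Y$ lie in a simplex with vertices $y_0,\dots,y_n$. If $\phi(y_i,x)\ge\lambda$ for all $i$ and all $x\in Y$, then $\ell(Y)\ge\lambda$.*

*Proof* The barycentric coordinates $\alpha_i$ of the simplex belong to $\mathcal A_+(Y)$, and
$$q(x)-\lambda=\sum_i\alpha_i(x)\big(\phi(y_i,x)-\lambda\big).\qquad∎$$

We recall how the cuts are formed. Let $Y$ be the polytope of a node, and let $\lambda$ be the incumbent value minus the tolerance $\epsilon$. Let $y_0$ be a nondegenerate, locally optimal vertex of $Y$. Tuy's simplex $T$ has $y_0$ as a vertex, has its other vertices on the edge rays at $y_0$, and satisfies $q\ge\lambda$ on $T$. Konno's simplex $T'$ is obtained by moving each $y_i$, $i\ge1$, along its ray as far as $\phi(y_i,\cdot)\ge\lambda$ holds on the closure $Y'$ of $Y\setminus T$. The cut removes only points of $Y\cap T$ and $Y'\cap T'$.

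**Theorem 6** *Whatever hyperplanes are used for branching, a run of Algorithm 1 of [19] that ends with absolute gap at most $\epsilon$ creates at least $N(X,q^\star-\epsilon)/3$ nodes.*

*Proof* Throughout the run, $\lambda\ge q^\star-\epsilon$. By concavity, $\phi(y,x)\ge\frac12(q(y)+q(x))\ge\lambda$ on $T\times T$. So Lemma 6 gives $\ell(Y\cap T)\ge\lambda$.

Local optimality and concavity give, for $x\in Y$,
$$\phi(y_0,x)=q(y_0)+\tfrac12\nabla q(y_0)^T(x-y_0)\ge\lambda.$$
So Lemma 6 also gives $\ell(Y'\cap T')\ge\lambda$. If a vertex of $T'$ moves to infinity, the identity in the proof of Lemma 6 persists in the limit, with factors that are nonnegative on $Y'\cap T'$.

At termination, every nonempty leaf polytope has bound at least $q^\star-\epsilon$. The leaves and the removed polytopes cover $X$, and each node contributes at most three of them. ∎

By Theorems 5 and 6, the method needs exponentially many nodes in the worst case to bound a maximal norm within any constant factor, even on polytopes with $O(n)$ facets. The last example has small integer data.

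*Example 2* For even $n$, consider the problem
$$\min\ -|x|^2\quad\text{s.t.}\quad|x_i|\le3\ \ (i\le n),\qquad|x_{2j-1}|+|x_{2j}|\le4\ \ (j\le n/2).$$
The feasible set has $4n$ facets. It is a product of octagons of area $28$, and $q^\star=-5n$. By (9) and Theorem 6, every run with tolerance $\epsilon$ creates at least
$$\frac13\Big(\frac{7n}{5n+\epsilon}\Big)^{n/2}$$
nodes. For $\epsilon=n$, a relative gap of $20\%$, this is $\frac13(7/6)^{n/2}$. With $e^2$ in place of the sharp constant $4$, the same calculation would give no information.
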